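# Optimal Allocation of Human Oversight Beyond Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that corrects AI predictions with human labels must divide its labeling budget among tasks of unknown difficulty. Ye, Lyu, and Tao (2026) prove that an upper-confidence-bound policy has allocation regret $O(\ln B/B^2)$ at budget $B$ for bounded scalar means, and they leave general $M$-estimation open. We characterize the attainable regret for arbitrary targets. Regret $O(r(B)^2/B)$ is possible if and only if every difficulty can be estimated at rate $r$ in probability, and a budget-free policy attains it without confidence radii. For smooth convex $M$-estimation under moment conditions, we obtain regret $O(B^{-2})$, its exact constant, and a matching lower bound. The optimal policy uses the unlabeled AI pool to learn the difficulties, which improves on the kurtosis constant of ordinary plug-in allocation even for means. For quantile regression with $s$-Hölder densities, the optimal order is $B^{-1-\min\{s,\,2s/(2s+1)\}}$, so no policy extends the $\ln B/B^2$ guarantee to that setting.

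## 1. Introduction

AI systems can score, classify, or simulate customer responses at little cost, but their errors differ from task to task. Prediction-powered inference (PPI) and its tuned form PPI++ correct these errors with a sample of human labels (Angelopoulos et al. 2023, 2024). The variance left after correction is the task's *rectification difficulty*. When tasks share a budget, labels should follow the square-root rule of Neyman (1934), whose inputs must be learned as the labels arrive.

Ye et al. (2026) formulate this problem in their Tuned Rectification-Difficulty (TRD) framework. Their Theorem 1 bounds the allocation regret of their policy, TRD-UCB, by $O(\ln B/B^2)$. It requires scalar mean targets and known bounds on labels and predictions. Many operational targets are instead regression coefficients, choice-model parameters, or quantiles such as a newsvendor order level. Their difficulty depends on a sandwich covariance at an unknown parameter. Ye et al. leave this case open because their policy needs a finite-sample confidence radius for that covariance.

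This leads to our question: *for a general collection of estimation targets, what is the smallest attainable allocation regret, and what must a firm know to attain it?*

**Our contributions.** We give three results.

First, we find a necessary and sufficient condition for a regret guarantee (Theorem 1). Any difficulty estimator that converges in probability at rate $r$ yields expected regret $O(r(B)^2/B)$, with no logarithmic loss. The estimator needs no tail bound or finite moment. Conversely, every policy with that regret yields such an estimator.

Second, we settle the smooth $M$-estimation case (Theorem 2). The regret is $O(B^{-2})$, and we identify the optimal constant. For scalar means, this removes the logarithm from the theorem of Ye et al. and replaces known ranges by finite fourth moments. A new policy is needed, because the logarithm is unavoidable for TRD-UCB (Proposition 1).

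Third, we determine the optimal order for quantile regression (Theorem 3). It is polynomially slower than $B^{-2}$ and changes form at smoothness $s=1/2$.

### 1.1 Related Literature

**AI-assisted estimation.** The closest work is Ye et al. (2026), from which we take the model, the regret criterion, and the marginal-efficiency index. Fisch et al. (2024) study stratified PPI. Kluger and Bates (2026) prove asymptotic normality for prediction-assisted $M$-estimators, including quantiles, under multiwave sampling. Our subject is the rate at which the allocation objective approaches its oracle value.

**Online learning and adaptive allocation.** Plug-in sampling rules go back at least to Robbins et al. (1967), and second-order analyses have parametric precedents such as Woodroofe and Hardwick (1990). Antos et al. (2010), Carpentier et al. (2015), and Morikawa et al. (2026) study adaptive allocation for means. For multi-group mean estimation, Aznag et al. (2023) establish the order $B^{-2}$ up to logarithms. Aznag et al. (2025) convert any variance confidence bound into a regret bound; their finite-norm applications retain a logarithm. Aznag et al. (2026) give local lower bounds for the maximum-variance objective. Li and Simchi-Levi (2026) bound design regret by the mean squared error of estimated second moments. Theorem 1 needs only convergence in probability and has a converse. To our knowledge, the constant in Theorem 2 and the rates in Theorem 3 are also new.

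**Statistical tools.** Taking medians over blocks is due to Nemirovsky and Yudin (1983), and Devroye et al. (2016) combine intervals across confidence levels. Our guard adapts both ideas. Exploiting known marginals through refining partitions follows Bickel et al. (1991). Our lower bounds use the van Trees argument (Gill and Levit 1995) and two-point comparisons (Tsybakov 2009).

**Organization of the paper.** Section 2 states the problem, and Section 3 presents the policy and the general characterization. Sections 4 and 5 treat smooth losses and quantile regression. Section 6 concludes. The Supplementary Appendix contains the proofs.

## 2. Problem Formulation

We describe the data in Section 2.1, the difficulty in Section 2.2, and the regret in Section 2.3.

### 2.1 Human-Validation Setting

There are $Q\ge2$ tasks, with weights $w_q>0$ and label costs $c_q>0$. Task $q$ has an i.i.d. stream $Z_{q,i}=(X_{q,i},Y_{q,i})\sim P_q$, and the streams are independent. Here $Y$ is the human label. The context $X$ takes values in a standard Borel space and includes the AI prediction $S$.

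As in Ye et al. (2026), the unlabeled pool is unlimited, so the law of each $X_q$ is known. We write $Pf=\int f\,dP$, and $\mathbb P_n$ denotes the empirical measure of the first $n$ observations of a stream. We omit the task index when discussing one task.

### 2.2 PPI++ and Rectification Difficulty

Let $\ell(z;\theta)$ be convex in $\theta\in\mathbb R^d$, with gradient or subgradient $\psi(z;\theta)$. Replacing $Y$ by $S$ gives the AI score $\psi^{\rm AI}(x;\theta)$. The target solves $P\psi(\theta^*)=0$, and $H$ is the derivative of $\theta\mapsto P\psi(\theta)$ at $\theta^*$. The PPI++ covariance and the rectification difficulty are

$$
\Sigma(\lambda)=H^{-1}\operatorname{Var}\{\psi(Z;\theta^*)-\lambda\psi^{\rm AI}(X;\theta^*)\}H^{-1},
\qquad A=\min_{\lambda\in I}g(\Sigma(\lambda)).
$$

Here $I$ is a compact interval, by default $[0,1]$, and $g$ is homogeneous of degree one. The standard criteria are $\operatorname{tr}(\Omega\Sigma)$, with $0\ne\Omega\succeq0$, and $\det(\Sigma)^{1/d}$. For a scalar mean, $A=\min_{\lambda\in I}\operatorname{Var}(Y-\lambda S)$.

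We work with $a=\ln A$. Let $u^*$ list the entries of $H$ and the first and second moments of $(\psi,\psi^{\rm AI})$ at $\theta^*$. The covariance is a rational function $\Sigma(\lambda,u)$ evaluated at $u=u^*$. Thus $a=F(u^*)$, where

$$
F_0(\lambda,u)=\ln g(\Sigma(\lambda,u)),\qquad F(u)=\min_{\lambda\in I}F_0(\lambda,u).
$$

### 2.3 Online Learning Framework and Regret

A policy chooses each next task from past observations. It may randomize and may know $B$. Its final counts $N_q$ must satisfy $\bar B:=\sum_qc_qN_q\le B$. Define

$$
\Lambda=\sum_q\sqrt{w_qA_qc_q},\qquad
\beta_q=\frac{\sqrt{w_qA_q/c_q}}{\Lambda},\qquad
n_q^*=B\beta_q,\qquad p_q=c_q\beta_q .
$$

The oracle counts $n_q^*$ minimize $\sum_qw_qA_q/n_q$ under the budget, with value $\Lambda^2/B$. The budget shares $p_q$ sum to one. The regret of Ye et al., and its version relative to the amount spent, are

$$
\mathcal R(B)=\mathrm E\Big[\sum_q\frac{w_qA_q}{N_q}\Big]-\frac{\Lambda^2}{B},
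\qquad
\mathcal R^\circ(B)=\mathrm E\Big[\sum_q\frac{w_qA_q}{N_q}-\frac{\Lambda^2}{\bar B}\Big].
$$

Both are infinite if a count is zero with positive probability. Always $\mathcal R^\circ\le\mathcal R$. If less than $c_{\max}=\max_qc_q$ is left unspent, then

$$
\mathcal R(B)\le\mathcal R^\circ(B)+\frac{\Lambda^2c_{\max}}{B(B-c_{\max})}.\tag{1}
$$

For such a policy, the two regrets coincide when costs are one and $B$ is an integer. As in Ye et al., upper bounds hold the instance fixed as $B\to\infty$. Our lower bounds hold already along integer budgets.

## 3. Algorithm Design and Regret Analysis

We first express regret through errors in the ratios of counts. We then construct an index that controls these errors.

### 3.1 Oracle Comparison: An Exact Identity

Put $x_q=\ln(N_q/n_q^*)$. Then $w_qA_q/N_q=\Lambda^2p_qe^{-x_q}/B$ and $c_qN_q=Bp_qe^{x_q}$. Multiplying the sums of these two expressions gives

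$$
\sum_q\frac{w_qA_q}{N_q}-\frac{\Lambda^2}{\bar B}
=\frac{\Lambda^2}{\bar B}\sum_{q<j}4p_qp_j\sinh^2\frac{x_q-x_j}{2}.\tag{2}
$$

Since $4\sinh^2(y/2)\ge y^2$, every policy satisfies

$$
\mathcal R^\circ(B)\ge\frac{\Lambda^2}{B}\sum_{q<j}p_qp_j\,\mathrm E(x_q-x_j)^2.\tag{3}
$$

The difference $x_q-x_j$ is an observable quantity minus $(a_q-a_j)/2$. A policy therefore acts as an estimator of differences of log-difficulties.

### 3.2 Guarded Index Construction

Call $r:[1,\infty)\to(0,\infty)$ a *rate* if $r(n)$ is nonincreasing, $\sqrt n\,r(n)$ is nondecreasing, and $r(n)=O(n^{-\gamma})$ for some $\gamma>0$. Examples are $\sqrt{\ln(en)/n}$ and $n^{-\gamma}$ with $0<\gamma\le1/2$.

Let $T_n$ be a real-valued *base estimator* of $a$ from $n$ observations. If it is randomized, each use has independent randomization.

For $n\ge2$, set $\kappa_n=\lceil\ln^2n\rceil$. For each $k\le\kappa_n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. Let $M_{n,k}$ be a median of the $k$ block estimates, and set

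$$
J_{n,k}=[M_{n,k}-k\,r(n),\;M_{n,k}+k\,r(n)].
$$

We define a guarded estimate $\hat a_n$ in one of two ways.

- The **full guard** projects $T_n$ successively onto $J_{n,1},\dots,J_{n,\kappa_n}$ and then onto $[-\ln n,\ln n]$.
- The **light guard** projects $T_n$ only onto $J_{n,\kappa_n}$ and then onto $[-\ln n,\ln n]$.

The intervals become reliable once $k$ exceeds a threshold that depends on the unknown law. The policy never needs that threshold, because projection onto an interval containing $a$ cannot increase the error. The full guard works for any base estimator with rate $r$. The light guard preserves the efficiency of a well-behaved one.

### 3.3 Algorithm Description

Estimates are refreshed on the grid $\{\lfloor2e^{\sqrt j}\rfloor:j=0,1,\dots\}$. Let $m(n)$ be the largest grid point not exceeding $n$.

> **Algorithm 1 (Guarded allocation).**
>
> **Input:** weights, costs, an integer $K\ge2$, base estimators, a rate $r$, and a guard.
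>
> 1. Acquire $K$ labels for each task.
> 2. While the remaining budget is at least $c_{\max}$, acquire one label for a task maximizing
> $$\frac{w_q\exp(\hat a_{q,m(n_q)})}{c_qn_q^2},$$
> where $n_q$ is its current count. Break ties in a fixed order.

The budget enters only through stopping. Each task is refitted $O(\ln^2B)$ times.

### 3.4 Regret Analysis

For each task, let $\mathcal M_q$ be any nonempty set of laws with the given context marginal and with $0<A_q<\infty$. An instance is an element of $\prod_q\mathcal M_q$.

**Theorem 1.** *For every rate $r$, the following are equivalent.*

*(a) Some policy has $\mathcal R(B)=O(r(B)^2/B)$ on every instance.*

*(b) For every $q$, there are possibly randomized estimators with $T_{q,n}-a_q=O_P(r(n))$ under every law in $\mathcal M_q$.*

*Given any estimators as in (b), Algorithm 1 with the full guard satisfies (a).*

We outline the three steps of the proof. Appendix EC.1 gives the details.

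#### Step I: From Convergence in Probability to Moment Bounds

For all $k$ above a fixed threshold, $J_{n,k}$ misses $a$ with probability at most $e^{-k/8}$. The successive projections then give $\mathrm E(\hat a_n-a)^2=O(r(n)^2)$.

#### Step II: Allocation Gap Bound

We compare indices at each task's last selection. Outside an event of probability $O(B^{-3})$, the final counts are governed by at most two refits per task, at deterministic sample sizes.

#### Step III: From Allocation Gaps to Regret, and Back

Identity (2) turns the moment bounds at those sample sizes into a regret bound. For the converse, we simulate all tasks but one and estimate the remaining difficulty from a ratio of counts.

## 4. Smooth $M$-Estimation Analysis

We now identify the optimal constant for smooth losses.

### 4.1 Setup

The following conditions are imposed task by task.

**Assumption 1.** $H\succ0$, $A>0$, and $g$ is continuously differentiable near $\{\Sigma(\lambda):\lambda\in I\}$.

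**Assumption 2.** The loss is differentiable in $\theta$. Let $U(z;\theta)$ list the entries of

$$
\nabla_\theta\psi,\quad\psi,\quad\psi^{\rm AI},\quad\psi\psi^\top,\quad\psi(\psi^{\rm AI})^\top,\quad\psi^{\rm AI}(\psi^{\rm AI})^\top .
$$

The map $U(z;\cdot)$ is continuously differentiable on a ball $\Theta_0$ centered at $\theta^*$. Both $\|U(Z;\theta^*)\|$ and $D(Z):=\sup_{\theta\in\Theta_0}\|\nabla_\theta U(Z;\theta)\|$ are square integrable.

**Assumption 3.** The minimizing coefficient $\lambda^*\in I$ is unique.

Both standard criteria are smooth as required once $A>0$. Under Assumption 1, $F_0$ is continuously differentiable near $I\times\{u^*\}$, so $F$ is Lipschitz near $u^*$.

Assumption 2 gives $u^*=PU(\theta^*)$. It holds for logistic and multinomial logit models with bounded covariates. It also holds for means, and for linear regression with bounded covariates, when $Y$ and $S$ have finite fourth moments.

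For a mean, Assumption 3 can fail only when $S$ is constant. This is visible in the pool, and $I=\{0\}$ then gives the same difficulty. Our assumptions therefore cover every instance of Theorem 1 of Ye et al.

With $G=P\nabla_\theta U(\theta^*)$, define the influence function of the log-difficulty and its conditional variance by

$$
\varphi(z)=\nabla_uF_0(\lambda^*,u^*)^\top\{U(z;\theta^*)-u^*-GH^{-1}\psi(z;\theta^*)\},
\qquad v=\mathrm E\operatorname{Var}\{\varphi(Z)\mid X\}.
$$

**Base estimator.** Fix nested finite partitions that generate the context $\sigma$-field, starting from the trivial partition, and discard null cells. Among the first $n$ partitions, let $\mathcal C_n$ be the last whose cells all have probability at least $n^{-1/2}$.

Call the sample *balanced* if $|\mathbb P_n(C)/P(C)-1|\le n^{-1/8}/2$ for all $C\in\mathcal C_n$. For a balanced sample, give an observation in cell $C$ the weight $\rho_i=P(C)/\mathbb P_n(C)$. Otherwise set all $\rho_i=1$. Define

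$$
\tilde{\mathbb P}_nf=\frac1n\sum_{i\le n}\rho_if(Z_i),\qquad
\tilde\theta_n\in\arg\min_\theta\tilde{\mathbb P}_n\ell(\theta),\qquad
T_n=F\big(\tilde{\mathbb P}_nU(\tilde\theta_n)\big).\tag{4}
$$

Set $T_n=0$ if it is undefined or infinite. The cell probabilities come from the pool.

### 4.2 Regret Results

For an instance $P$, let $\mathcal U_\varepsilon(P)$ contain the instances $P'$ that satisfy Assumptions 1 and 2, have the same context marginals, and obey $|dP'_q/dP_q-1|\le\varepsilon$ for all $q$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with estimator (4), $r(n)=n^{-1/2}$, and the light guard.*

*(a) $\mathcal R(B)=O(B^{-2})$.*

*(b) If Assumption 3 also holds, then*

$$
\lim_{B\to\infty}B^2\mathcal R^\circ(B)=C^*(P):=\frac{\Lambda^2}{4}\sum_qc_q(1-p_q)\,v_q .
$$

*(c) Under Assumptions 1–3, every policy and every $\varepsilon\in(0,1)$ satisfy*

$$
\sup_{P'\in\mathcal U_\varepsilon(P)}\ \limsup_{B\to\infty}B^2\mathcal R^\circ_{P'}(B)\ge C^*(P).
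$$

Part (c) applies even to a policy designed with knowledge of $P$, and the unfavorable instance does not vary with $B$.

**Value of the pool.** For a mean, let $\tilde Y$ be the centered residual of $Y-\lambda^*S$. Then $\varphi=\tilde Y^2/A-1$. With unit weights in (4), the proof of part (b) gives $\operatorname{Var}\varphi$, the residual kurtosis minus one, in place of $v$. Reweighting removes the component $\operatorname{Var}(\mathrm E[\varphi\mid X])$.

The saving can be the entire constant. Let $Y$ be binary, and let $S\in\{0,\frac12,1\}$ satisfy $\mathrm E[Y\mid S]=S$ and $\Pr(S=\frac12)=\alpha\in(0,1)$. Then $\lambda^*=1$ and $\tilde Y^2=\frac14\mathbf 1\{S=\frac12\}$. Hence $\operatorname{Var}\varphi=1/\alpha-1$, whereas $v=0$.

**Comparison with TRD-UCB.** A sharper analysis of the earlier policy could not give part (a).

**Proposition 1.** *Consider bounded scalar means with unit costs and all $A_q>0$. Unless the numbers $\beta_qA_q$ are all equal, Algorithm 1 of Ye et al. (2026) has $\liminf_BB^2\mathcal R(B)/\ln B>0$ along integer budgets.*

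**Inference.** Let $\tilde\theta$, $\hat H$, $\hat\lambda$, and $\hat\Sigma$ be the parameter, Hessian, minimizing coefficient, and covariance computed in (4) at a task's last refit. With $N$ its final count, the one-step PPI++ estimate is

$$
\hat\theta=\tilde\theta-\hat H^{-1}\Psi(\tilde\theta),\qquad
\Psi(\theta)=\mathbb P_N\psi(\theta)-\hat\lambda(\mathbb P_N-P)\psi^{\rm AI}(\theta).
$$

**Corollary 1.** *In the setting of Theorem 2(b), $\sqrt N(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma(\lambda^*))$ and $\hat\Sigma\to\Sigma(\lambda^*)$ in probability. Wald intervals for contrasts with positive limiting variance are therefore asymptotically valid.*

## 5. Quantile Regression Analysis

For quantiles, the Hessian involves a density, so the difficulty is harder to learn than the target.

### 5.1 Setup

Fix $\tau\in(0,1)$ and regressors $W$ contained in $X$. The scores are

$$
\psi=W(\mathbf 1\{Y\le W^\top\theta\}-\tau),\qquad
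\psi^{\rm AI}=W(\mathbf 1\{S\le W^\top\theta\}-\tau).
$$

For $s>0$, let $C^s$ be the Hölder space of functions with $\lceil s\rceil-1$ derivatives, the last being Hölder of order $s-\lceil s\rceil+1$. Its norm dominates the supremum norm.

**Assumption 4.** $W$ is bounded. On a fixed neighborhood of zero, $Y-W^\top\theta^*$ has a conditional density $f(\cdot\mid W)$ whose $C^s$ norm is bounded uniformly in $W$. Also, $\Pr(|S-W^\top\theta^*|\le t)=O(t)$ as $t\downarrow0$.

Then $H=\mathrm E[WW^\top f(0\mid W)]$.

**Base estimator.** Fit an ordinary quantile regression $\check\theta$ on the first half of the sample. On the second half, compute the first and second moments of the scores at $\check\theta$. Following Powell (1991), estimate $H$ by the second-half average of

$$
WW^\top h^{-1}\mathcal K\big((Y-W^\top\check\theta)/h\big),\qquad h=n^{-1/(2s+1)}.
$$

The kernel $\mathcal K$ is bounded, is supported on $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Collect these estimates in $\hat u_n$. Set $T_n=F(\hat u_n)$, or zero if this is undefined or infinite.

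### 5.2 Regret Results

**Theorem 3.** *Let $\gamma=\min\{s/2,\ s/(2s+1)\}$.*

*(a) Suppose all tasks satisfy Assumptions 1 and 4. Algorithm 1 with this estimator, $r(n)=n^{-\gamma}$, and the full guard has $\mathcal R(B)=O(B^{-1-2\gamma})$.*

*(b) For task 1, fix $\tau$, a standard criterion, $S\equiv0$, and any bounded regressors that include an intercept and have $\mathrm EWW^\top\succ0$. Fix any laws with positive finite difficulties for the other tasks. For every policy and every positive sequence $\epsilon_B\to0$, some law for task 1 has $Y\in[0,1]$, satisfies Assumptions 1 and 4, and gives*

$$
\limsup_{B\to\infty}\frac{\mathcal R(B)}{\epsilon_BB^{-1-2\gamma}}=\infty .
$$

For $s>1/2$, the dominant error comes from estimating the density. For $s<1/2$, it comes from not knowing where to evaluate the density. Since $\gamma<1/2$, no policy has regret $O(\ln B/B^2)$ on all these instances, although labels and predictions are bounded.

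## 6. Conclusion

The attainable allocation regret is determined by the rate at which rectification difficulties can be estimated in probability. This gives order $B^{-2}$ with an optimal constant for smooth $M$-estimation, and slower optimal orders for quantiles.

Like the theorem they improve, our guarantees concern the allocation objective on a fixed instance. They do not give a second-order expansion of realized estimation error or finite-sample confidence radii, and the quantile policy takes $s$ as known. Performance at small budgets remains to be evaluated.

---

# Supplementary Appendix

## EC.1 Proof of Theorem 1

### EC.1.1 Step I: From Convergence in Probability to Moment Bounds

**Lemma EC.1.** *Suppose $T_n-a=O_P(r(n))$, and let $n$ be sufficiently large.*

*(i) $\Pr(a\notin J_{n,\kappa_n})\le e^{-\kappa_n/8}$. If $a\in J_{n,\kappa_n}$, both guards give $|\hat a_n-a|\le2\kappa_nr(n)$, and the light guard also gives $|\hat a_n-a|\le|T_n-a|$.*

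*(ii) The full guard gives $\mathrm E(\hat a_n-a)^2=O(r(n)^2)$.*

*(iii) The light guard gives $\Pr(\hat a_n\ne T_n)\to0$.*

*Proof.* Choose $L\ge1$ such that $\Pr(|T_m-a|>Lr(m))\le1/4$ for all large $m$. For large $n$, this applies to every block size $\lfloor n/k\rfloor$ with $k\le\kappa_n$. If $k\ge k_*:=\lceil8L^2\rceil$, then

$$
Lr(\lfloor n/k\rfloor)\le L\sqrt{2k}\,r(n)\le k\,r(n)/2 .
$$

A median deviates by more than this only if at least half of the independent block estimates do. Hoeffding's inequality gives

$$
\Pr\big(|M_{n,k}-a|>k\,r(n)/2\big)\le e^{-k/8},\qquad k_*\le k\le\kappa_n.\tag{EC.1}
$$

Take $n$ with $|a|\le\ln n$. Projection onto an interval containing $a$ does not increase the error, and leaves it at most the interval's length. This proves (i).

For the full guard, if $a\in J_{n,j}$ for all $j\ge k$, the error is at most $2kr(n)$. Hence, for $k_*\le k\le\kappa_n$,

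$$
\Pr\big(|\hat a_n-a|>2kr(n)\big)\le\sum_{j\ge k}e^{-j/8}\le9e^{-k/8}.
$$

The error never exceeds $2\ln n$, so

$$
\frac{\mathrm E(\hat a_n-a)^2}{r(n)^2}\le4k_*^2+36\sum_{k\ge k_*}(k+1)^2e^{-k/8}+\frac{4\ln^2n}{r(n)^2}e^{-\kappa_n/8}.
$$

The last term vanishes because $r(n)^2\ge r(1)^2/n$. This proves (ii).

With probability tending to one, both $T_n$ and $M_{n,\kappa_n}$ lie within $\kappa_nr(n)/2$ of $a$. For large $n$, neither projection of the light guard then moves $T_n$. This proves (iii). ∎

### EC.1.2 Step II: Bounding the Allocation Gap

**Lemma EC.2.** *Suppose $T_{q,n}-a_q=O_P(r(n))$ for all $q$, and use either guard. Put $\delta=1/\ln^2B$. There are events $\mathcal E_B$ with $\Pr(\mathcal E_B^c)=O(B^{-3})$ and deterministic grid points $m_q\le m_q'$, both asymptotic to $n_q^*$, with the following property. Set*

$$
\xi_q=\tfrac12(\hat a_{q,m_q}-a_q),\qquad\omega_q=\tfrac12|\hat a_{q,m'_q}-\hat a_{q,m_q}|.
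$$

*For large $B$, on $\mathcal E_B$ we have $|x_q|\le4\delta$, $m(N_q)\in\{m_q,m_q'\}$, and*

$$
|(x_q-x_j)-(\xi_q-\xi_j)|\le\omega_q+\omega_j+C_1/B\tag{EC.2}
$$

*for all $q,j$, where $C_1$ is a constant.*

*Proof.* Define

$$
e_q(n)=\tfrac12(\hat a_{q,m(n)}-a_q),\qquad\nu_q(n)=ne^{-e_q(n)}/\beta_q .
$$

The index equals $\Lambda^2/\nu_q(n_q)^2$, so the algorithm selects a task with smallest $\nu_q(n_q)$.

Let $\mathcal E_B$ be the event that $|e_q(n)|\le\delta$ for all $q$ and all $\sqrt B\le n\le B/c_q$. For such $n$ and large $B$, we have $m(n)\ge\sqrt B/2$ and $\kappa_{m(n)}r(m(n))\le\delta$. Lemma EC.1(i) and a union bound give

$$
\Pr(\mathcal E_B^c)=O\big(Be^{-\ln^2(\sqrt B/2)/8}\big)=O(B^{-3}).
$$

Work on $\mathcal E_B$. Suppose $x_q\ge-4\delta$, so that $N_q-1\ge\max\{K,\sqrt B\}$. Let $j\ne q$, and let $n\le N_j$ be the count of $j$ at the last selection of $q$. Then

$$
Be^{x_q-2\delta}\le\nu_q(N_q-1)\le\nu_j(n).\tag{EC.3}
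$$

The final projection in either guard ensures $\nu_j(n)\le\sqrt{A_j}\,n^{3/2}/\beta_j$. Thus (EC.3) forces $n\ge\sqrt B$, and so $\nu_j(n)\le ne^\delta/\beta_j$. It follows that

$$
x_j\ge\ln(n/n_j^*)\ge x_q-3\delta.\tag{EC.4}
$$

Since $\sum_qp_qe^{x_q}=\bar B/B\in[e^{-\delta},1]$, we have $\max_qx_q\ge-\delta$ and $\min_qx_q\le0$. Applying (EC.4) to a maximizer gives $-4\delta\le x_j\le3\delta$ for all $j$.

Consequently, (EC.3) and (EC.4) hold for every ordered pair. They place $N_q-1$ and $N_q$ in $\mathcal W_q$ and the comparison count $n$ in $\mathcal W_j$, where

$$
\mathcal W_q=\{n:|\ln(n/n_q^*)|\le7\delta\}.
$$

Consecutive grid points near $n_q^*$ have logarithmic spacing asymptotic to $1/(2\ln B)$, which exceeds $14\delta$. Hence $m(\cdot)$ takes at most two values $m_q\le m'_q$ on $\mathcal W_q$, both asymptotic to $n_q^*$. On that window, $|e_q(\cdot)-\xi_q|\le\omega_q$.

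Take logarithms in the second inequality of (EC.3) and use $n\le N_j$ to obtain

$$
x_q-x_j\le e_q(N_q-1)-e_j(n)+\ln\frac{N_q}{N_q-1}.
$$

This and the same bound with $q$ and $j$ exchanged prove (EC.2). ∎

### EC.1.3 Step III: Converting Allocation Gaps to Regret, and Back

*(b) implies (a).* Off $\mathcal E_B$, the left side of (2) lies between zero and $\sum_qw_qA_q/K$. On $\mathcal E_B$, all $x_q$ tend to zero uniformly. For either guard, (2) therefore gives

$$
\mathcal R^\circ(B)=(1+o(1))\frac{\Lambda^2}{B}\sum_{q<j}p_qp_j\,\mathrm E\big[(x_q-x_j)^2\mathbf 1_{\mathcal E_B}\big]+O(B^{-3}).\tag{EC.5}
$$

For the full guard, Lemma EC.1(ii) and the monotonicity properties of $r$ give $\mathrm E\xi_q^2+\mathrm E\omega_q^2=O(r(B)^2)$. Combining (EC.2), (EC.5), (1), and $r(B)^2\ge r(1)^2/B$ yields $\mathcal R(B)=O(r(B)^2/B)$.

*(a) implies (b).* Fix $q$ and a reference law in $\mathcal M_j$ for each $j\ne q$. Given $n$ observations of task $q$, run the policy with $B=\lfloor nc_q\rfloor$, simulating the other tasks from their reference laws. It requests at most $n$ observations of task $q$. For one $j\ne q$, set

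$$
T_{q,n}=2\ln\frac{N_q}{N_j}+\ln\frac{w_jA_jc_q}{w_qc_j},
$$

or zero if this is undefined. When the regret is finite, $T_{q,n}-a_q=2(x_q-x_j)$ almost surely. By (3),

$$
\mathrm E(T_{q,n}-a_q)^2\le\frac{4B\,\mathcal R(B)}{\sqrt{w_qA_qc_q\,w_jA_jc_j}}.\tag{EC.6}
$$

Under (a), the right side is $O(r(n)^2)$, which proves (b). ∎

## EC.2 Proof of Theorem 2

Write $f^\perp=f-\mathrm E[f\mid X]$, so that $v=P(\varphi^\perp)^2$.

### EC.2.1 Auxiliary Lemmas

**Lemma EC.3.** *For every $f\in L^2(P)$, $\ n\,\mathrm E\{(\tilde{\mathbb P}_n-P)f-\mathbb P_nf^\perp\}^2\to0$.*

*Proof.* Since $\tilde{\mathbb P}_n$ is a probability measure, we may assume $Pf=0$. Put $\bar f_n=\mathrm E[f\mid\mathcal C_n]$. The difference in braces equals

$$
\tilde{\mathbb P}_n\bar f_n+(\tilde{\mathbb P}_n-\mathbb P_n)(f-\bar f_n)+\mathbb P_n(\mathrm E[f\mid X]-\bar f_n).
$$

We show that each term has second moment $o(1/n)$.

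The first term is zero for a balanced sample, and its square is always at most $\max\bar f_n^2\le\sqrt n\,Pf^2$. There are at most $\sqrt n$ cells, each with expected count at least $\sqrt n$. By the multiplicative Chernoff bound, the sample is unbalanced with probability at most $2\sqrt n\exp(-n^{1/4}/12)$.

For the second term, condition on the cell memberships. The weights are then fixed, with $|\rho_i-1|\le n^{-1/8}$, and the variables $(f-\bar f_n)(Z_i)$ are independent and centered. Its second moment is thus at most $n^{-5/4}Pf^2$.

The third term has second moment $n^{-1}P(\mathrm E[f\mid X]-\bar f_n)^2$. The index of the partition $\mathcal C_n$ tends to infinity, so this is $o(1/n)$ by martingale convergence. ∎

**Lemma EC.4.** *Under Assumptions 1 and 3, as $u,u'\to u^*$,*

$$
F(u)-F(u')=\nabla_uF_0(\lambda^*,u^*)^\top(u-u')+o(\|u-u'\|).
$$

*Proof.* Let $\lambda_u$ minimize $F_0(\cdot,u)$. Compactness, continuity, and uniqueness give $\lambda_u\to\lambda^*$. Moreover,

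$$
F_0(\lambda_u,u)-F_0(\lambda_u,u')\le F(u)-F(u')\le F_0(\lambda_{u'},u)-F_0(\lambda_{u'},u').
$$

Apply the mean value theorem to both sides and use the continuity of $\nabla_uF_0$. ∎

**Lemma EC.5.** *Under Assumptions 1 and 2, estimator (4) satisfies $T_n-a=O_P(n^{-1/2})$, and the light guard makes $n(\hat a_n-a)^2$ uniformly integrable. If Assumption 3 also holds, then*

$$
n\,\mathrm E(\hat a_n-a-\mathbb P_n\varphi^\perp)^2\to0.\tag{EC.7}
$$

*Proof.* Let $\Delta_n=\|(\tilde{\mathbb P}_n-P)U(\theta^*)\|$. Squares of normalized centered i.i.d. sums with finite variance are uniformly integrable. By Lemma EC.3, so is $n\Delta_n^2$.

Let $2\mu$ be the smallest eigenvalue of $H$, and put $\bar D=PD+1$. Fix a small $\varrho\le\min\{1,\mu/(2\bar D)\}$, and define

$$
\mathcal G_n=\{\Delta_n\le\mu\varrho/2,\ \tilde{\mathbb P}_nD\le\bar D\}.
$$

Lemma EC.3 and Chebyshev's inequality give $\Pr(\mathcal G_n^c)=O(1/n)$.

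On $\mathcal G_n$, the Hessian of $\tilde{\mathbb P}_n\ell$ is within $\Delta_n+\bar D\varrho\le\mu$ of $H$ throughout the ball $\|\theta-\theta^*\|\le\varrho$. The objective is therefore $\mu$-strongly convex there. Its gradient at $\theta^*$ has norm at most $\Delta_n<\mu\varrho$, so it has a minimizer inside the ball. By convexity, this is the unique global minimizer, and

$$
\|\tilde\theta_n-\theta^*\|\le\Delta_n/\mu,\qquad
\|\tilde{\mathbb P}_nU(\tilde\theta_n)-u^*\|\le(1+\bar D/\mu)\Delta_n .
$$

As $F$ is locally Lipschitz and $\varrho$ is small, $|T_n-a|\le C_2\Delta_n$ on $\mathcal G_n$ for a constant $C_2$. This proves the rate. By Lemma EC.1(i),

$$
n(\hat a_n-a)^2\le C_2^2n\Delta_n^2+4\kappa_n^2\mathbf 1_{\mathcal G_n^c}+4n\ln^2n\,\mathbf 1\{a\notin J_{n,\kappa_n}\}.
$$

The last two terms tend to zero in $L^1$, which proves uniform integrability.

For the expansion, note that $\tilde{\mathbb P}_n\nabla U(\theta^*)\to G$ in probability. The modulus $\sup_{\|\theta-\theta^*\|\le t}\|\nabla U(\theta)-\nabla U(\theta^*)\|$ is at most $2D$. Its $\tilde{\mathbb P}_n$-average converges to its mean, and that mean tends to zero with $t$. Hence

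$$
\tilde{\mathbb P}_nU(\tilde\theta_n)-u^*=(\tilde{\mathbb P}_n-P)U(\theta^*)+G(\tilde\theta_n-\theta^*)+o_P(n^{-1/2}).
$$

The $\psi$-coordinates of the left side vanish on $\mathcal G_n$, so

$$
\tilde\theta_n-\theta^*=-H^{-1}\tilde{\mathbb P}_n\psi(\theta^*)+o_P(n^{-1/2}).
$$

Lemmas EC.4 and EC.3 now give

$$
T_n-a=\tilde{\mathbb P}_n\varphi+o_P(n^{-1/2})=\mathbb P_n\varphi^\perp+o_P(n^{-1/2}).
$$

Lemma EC.1(iii) transfers this expansion to $\hat a_n$. Uniform integrability upgrades it to (EC.7). ∎

### EC.2.2 Upper Bounds

Lemma EC.5 gives $\mathrm E\xi_q^2+\mathrm E\omega_q^2=O(1/B)$. Part (a) follows from (EC.2), (EC.5), and (1).

For part (b), observe that

$$
\mathrm E(\mathbb P_{m_q'}\varphi_q^\perp-\mathbb P_{m_q}\varphi_q^\perp)^2=v_q(1/m_q-1/m_q')=o(1/B).
$$

Thus (EC.7) gives $B\,\mathrm E\omega_q^2\to0$. By (EC.7) and independence of the streams,

$$
B\,\mathrm E(\xi_q-\xi_j)^2\to\tfrac14(v_q/\beta_q+v_j/\beta_j),\qquad q\ne j.
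$$

Restricting this expectation to $\mathcal E_B$ does not change the limit, because $|\xi_q|=O(\ln B)$. Equations (EC.2) and (EC.5) give

$$
B^2\mathcal R^\circ(B)\to\frac{\Lambda^2}{4}\sum_{q<j}p_qp_j\Big(\frac{v_q}{\beta_q}+\frac{v_j}{\beta_j}\Big)=C^*(P).
$$

### EC.2.3 Lower Bound

*A family with fixed context marginals.* We perturb only tasks with $v_q>0$. If there are none, the claim is trivial. For each such task, choose a bounded nonzero $\zeta_q$ with $\mathrm E[\zeta_q\mid X_q]=0$. Truncating $\varphi_q^\perp$ and centering conditionally on $X_q$ shows that $\zeta_q$ can approximate $\varphi_q^\perp$ in $L^2$. Hence

$$
\tilde v_q:=(P_q\zeta_q\varphi_q)^2/P_q\zeta_q^2
$$

can be made arbitrarily close to $v_q$. Put $\tilde v_q=0$ for unperturbed tasks.

Let $dP_{q,t}=(1+t_q\zeta_q)\,dP_q$ for $|t_q|\le\eta$. These laws have the original context marginals. For one task, $(t,\theta)\mapsto P_tU(\theta)$ is continuously differentiable. By the implicit function theorem, the target $\theta_t$ and the moments $u_t=P_tU(\theta_t)$ are continuously differentiable near zero, with

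$$
\dot u_0=P\zeta U(\theta^*)-GH^{-1}P\zeta\psi(\theta^*).
$$

For small $\eta$, the family lies in $\mathcal U_\varepsilon(P)$ and $a_q(t_q)$ is Lipschitz. Lemma EC.4 gives

$$
a_q'(t_q)=P_q\zeta_q\varphi_q+o_\eta(1)\quad\text{almost everywhere},\tag{EC.8}
$$

where $o_\eta(1)\to0$ uniformly as $\eta\to0$.

*From pointwise to uniform bounds.* Let $C_3$ be any finite number exceeding the supremum in part (c). The perturbed laws are mutually absolutely continuous. Hence, for large $B$, all counts are positive almost surely under every $t$. The likelihood ratio of the acquired data is

$$
\mathcal L_t=\prod_q\prod_{i\le N_q}\big(1+t_q\zeta_q(Z_{q,i})\big).
$$

For fixed $B$, it is bounded and continuous in $t$, so $\mathcal R^\circ_t(B)$ is continuous in $t$.

The closed sets $\{t:B^2\mathcal R_t^\circ(B)\le C_3\text{ for all integers }B\ge m\}$, indexed by large $m$, cover the parameter cube. By Baire's theorem, one contains a nondegenerate box $\mathcal J$.

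By (3), $\mathrm E_t(x_q-x_j)^2=O(1/B)$ uniformly on $\mathcal J$. Since $\min_jx_j\le0$, we have $x_q\le\max_j|x_q-x_j|$. Together with $N_q\le B/c_q$, this gives

$$
\mathrm E_tN_q\le B\{\beta_q(t)+o(1)\}\quad\text{uniformly on }\mathcal J.\tag{EC.9}
$$

*The information bound.* Draw $t$ from a continuously differentiable product density $\pi$ on $\mathcal J$ that vanishes on the boundary and has finite Fisher information. A product of squared cosines will do. Define

$$
\Gamma_q=\partial_{t_q}\ln(\pi\mathcal L_t)=\frac{\pi_q'(t_q)}{\pi_q(t_q)}+\sum_{i\le N_q}\frac{\zeta_q(Z_{q,i})}{1+t_q\zeta_q(Z_{q,i})}.
$$

Given $t$, the sums are centered martingales stopped at a bounded time. They are orthogonal because each acquisition changes at most one of them. Thus $\mathrm E\Gamma_q\Gamma_j=0$ for $q\ne j$. Wald's identity and (EC.9) give

$$
\mathrm E\Gamma_q^2\le B\{\beta_qP_q\zeta_q^2+o_\eta(1)+o(1)\}.
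$$

The difference $x_q-x_j$ is a bounded statistic minus $\{a_q(t_q)-a_j(t_j)\}/2$. Integration by parts in $t_q$ yields

$$
\mathrm E[(x_q-x_j)\Gamma_q]=\tfrac12\mathrm E\,a_q'(t_q),
$$

and the corresponding identity for $\Gamma_j$ has the opposite sign. Bessel's inequality and (EC.8) give

$$
B\,\mathrm E(x_q-x_j)^2\ge\tfrac14(\tilde v_q/\beta_q+\tilde v_j/\beta_j)-o_\eta(1)-o(1).
$$

Average (3) over $\pi$. Letting $B\to\infty$ and then $\eta\to0$ gives

$$
C_3\ge\frac{\Lambda^2}{4}\sum_qc_q(1-p_q)\tilde v_q .
$$

Finally, let $\tilde v_q\to v_q$. This proves part (c). ∎

## EC.3 Proof of Theorem 3

### EC.3.1 Upper Bound

We use the following consequence of Niemiro (1992). Suppose a convex loss has finite risk with a unique minimizer, its subgradients are square integrable near that minimizer, and the risk has a positive definite second derivative there. Then empirical minimizers are $\sqrt n$-consistent.

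The quantile loss, centered at $\theta=0$, meets these conditions under Assumptions 1 and 4. Thus $d_n:=\|\check\theta-\theta^*\|=O_P(n^{-1/2})$.

Condition on the first half of the sample, with $d_n$ small. By Assumption 4, replacing $\theta^*$ by $\check\theta$ changes either indicator in the scores with probability $O(d_n)$. The estimated score moments therefore have conditional bias $O(d_n)$ and variance $O(1/n)$.

The entries of the Hessian estimate have conditional variance $O(1/(nh))$. Its conditional mean is

$$
\mathrm E_W\Big[WW^\top\!\int\mathcal K(y)\,f\big(W^\top(\check\theta-\theta^*)+hy\mid W\big)\,dy\Big]
=H+O\big(h^s+d_n^{\min\{s,1\}}\big),
$$

by Taylor expansion and the vanishing kernel moments. Chebyshev's inequality gives

$$
\|\hat u_n-u^*\|=O_P\big(n^{-s/(2s+1)}+n^{-\min\{s,1\}/2}\big)=O_P(n^{-\gamma}).
$$

Since $F$ is locally Lipschitz, $T_n-a=O_P(n^{-\gamma})$. Theorem 1 proves part (a).

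### EC.3.2 Lower Bound

Let $Y$ be independent of $X$, with density in the complete metric space

$$
\mathcal F=\Big\{f\in C^s[0,1]:\int f=1,\ \|f-1\|_{C^s}\le\tfrac14\Big\}.
$$

Let $\vartheta_f\in(0,1)$ be the $\tau$-quantile of $f$. The target has intercept $\vartheta_f$ and zero slopes, so $H=f(\vartheta_f)\,\mathrm EWW^\top$. The corrected score has covariance

$$
\tau(1-\tau)\,\mathrm EWW^\top+\lambda^2(1-\tau)^2\operatorname{Var}(W),
$$

which does not depend on $f$. Assumptions 1 and 4 hold, and homogeneity of $g$ gives

$$
a(f)=\text{constant}-2\ln f(\vartheta_f).
$$

*Reduction to nearby densities.* Suppose $\mathcal R_f(B)=O(\epsilon_BB^{-1-2\gamma})$ for every $f\in\mathcal F$. As in Section EC.2.3, $f\mapsto\mathcal R_f(B)$ is continuous for each large $B$. Apply Baire's theorem to the closed sets

$$
\{f:\mathcal R_f(B)\le m\,\epsilon_BB^{-1-2\gamma}\text{ for all integers }B\ge m\}.
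$$

One contains a ball $\mathcal B$ of the affine space $\{f\in C^s:\int f=1\}$, with center $f_0$. By (EC.6), there are estimators with

$$
\sup_{f\in\mathcal B}\mathrm E_f(T_n-a(f))^2=o(n^{-2\gamma}).
$$

Let $f,\tilde f\in\mathcal B$, possibly depending on $n$, satisfy $\int(f-\tilde f)^2=O(1/n)$. Since $f\ge3/4$, the $n$-sample likelihood ratio has bounded second moment under $f$. The Cauchy–Schwarz inequality gives

$$
|a(f)-a(\tilde f)|\le\mathrm E_{\tilde f}|T_n-a(f)|+\mathrm E_{\tilde f}|T_n-a(\tilde f)|=o(n^{-\gamma}).\tag{EC.10}
$$

We construct densities that contradict (EC.10). Write $\vartheta=\vartheta_{f_0}$. Let $b$ be smooth, even, and supported on $[-1,1]$, with $b(0)=1$ and $\int b=0$. Set

$$
f_1(y)=f_0(y)+\eta h^sb\big((y-\vartheta)/h\big).
$$

For a small fixed $\eta>0$ and all small $h$, the density $f_1$ lies within half the radius of $\mathcal B$ from $f_0$. Each half of the bump integrates to zero, so $f_1$ also has quantile $\vartheta$. Hence, for a constant $C_4>0$,

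$$
|a(f_1)-a(f_0)|\ge C_4h^s.\tag{EC.11}
$$

*Case $s\ge1/2$.* Take $h=n^{-1/(2s+1)}$. Then $\int(f_1-f_0)^2=O(1/n)$ and $h^s=n^{-\gamma}$, so (EC.11) contradicts (EC.10).

*Case $s<1/2$.* Take $h=n^{-1/2}$, so again $h^s=n^{-\gamma}$. Fix a smooth $b_1$ that vanishes near $\vartheta$ and has $\int_0^\vartheta b_1=-1$ and $\int_\vartheta^1b_1=1$. Put

$$
\alpha_h=\int_\vartheta^{\vartheta+h}f_0=O(h),\qquad f_2=f_0+\alpha_hb_1,\qquad f_3=f_1+\alpha_hb_1 .
$$

For small $h$, both $f_2$ and $f_3$ lie in $\mathcal B$ and have quantile $\vartheta+h$. They agree at that point, because the bump vanishes there. Thus $a(f_2)=a(f_3)$.

The pairs $(f_0,f_2)$ and $(f_1,f_3)$ each have squared $L^2$ distance $O(1/n)$. Applying (EC.10) to both gives $|a(f_0)-a(f_1)|=o(n^{-\gamma})$, which contradicts (EC.11). ∎

## EC.4 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* After $t$ acquisitions, TRD-UCB maximizes $\sqrt{w_q}\,(\hat A_q^{1/2}+\rho_{q,t})/n_{q,t}$. Here $\hat A_q$ is the minimized sample residual variance. With $R$ the sum of the label and prediction ranges and $\delta_0$ a fixed confidence level,

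$$
\rho_{q,t}=R\sqrt{\frac{2\ln(2Q(t+1)^5/\delta_0)}{n_{q,t}-1}}+O(1/t).
$$

Step II of the proof of Theorem 1 in Ye et al. (2026) shows that $|n_{q,t}-\beta_qt|=O(\sqrt{t\ln t})$ with probability $1-O(t^{-2})$. With unit costs, runs at integer budgets are prefixes of one run. The Borel–Cantelli lemma therefore gives $n_{q,t}/t\to\beta_q$ almost surely. In particular, each task's last selection before $B$ occurs at a time $B(1-o(1))$.

The estimate $\hat A_q$ is a locally Lipschitz function of sample moments. By the law of the iterated logarithm, its error at these times is $o(\sqrt{\ln B/B})$ almost surely. Comparing indices at the last selections of $q$ and of $j$, as in Lemma EC.2, gives

$$
\sqrt{B/\ln B}\,(x_q-x_j)\to R\sqrt{10}\,\big\{(\beta_qA_q)^{-1/2}-(\beta_jA_j)^{-1/2}\big\}\quad\text{almost surely}.
$$

The limit is nonzero for some pair. Inequality (3) and Fatou's lemma finish the proof. ∎

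*Proof of Corollary 1.* By Lemma EC.2, $N/n^*\to1$ in probability. With probability tending to one, the last refit occurs at one of two deterministic sizes asymptotic to $n^*$. The proofs of Lemmas EC.4 and EC.5 then give $\tilde\theta-\theta^*=O_P(B^{-1/2})$ and consistency of $\hat H$, $\hat\lambda$, and $\hat\Sigma$.

The derivatives of both scores are continuous in $\theta$ and dominated by $D$. The uniform strong law near $\theta^*$ therefore gives

$$
\Psi(\tilde\theta)=\Psi(\theta^*)+(H+o_P(1))(\tilde\theta-\theta^*).
$$

Anscombe's (1952) theorem extends the i.i.d. central limit theorem to a random sample size whose ratio to a deterministic diverging sequence tends to one in probability. Apply it to $(\psi,\psi^{\rm AI}-P\psi^{\rm AI})$ at $\theta^*$. Slutsky's lemma then yields

$$
\sqrt N(\hat\theta-\theta^*)=-H^{-1}\sqrt N\,\Psi(\theta^*)+o_P(1)\Rightarrow\mathcal N(0,\Sigma(\lambda^*)).\qquad∎
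$$
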